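# How Often a Patient Store Settles on the Wrong Price

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

The theory of optimal experimentation tells us that a store which does not know its demand curve may charge the wrong price forever. It says much less about how often this happens. Rothschild's theorem [14, Theorem I] asserts that, for given true demand, the probability is positive. The argument uses continuity and compactness and yields no estimate. If these mistakes are to explain price dispersion, we need to know how likely they are and what experience produces them.

This paper answers both questions. A store with discount factor $\delta$ chooses among finitely many prices. Price $k$ earns the margin $q_k$ with true probability $\Pi_k\in(0,1)$, and the expected profits $\mu_k=q_k\Pi_k$ are distinct. The store's prior has a density which is strictly positive and twice continuously differentiable on the closed unit cube. Beliefs about different prices may be correlated. We prove that every optimal strategy settles on a given inferior price $j$ with probability between two constant multiples of

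$$
\Big[(1-\delta)\log\frac{e}{1-\delta}\Big]^{\kappa},
\qquad
\kappa=\sum_{i:\,\mu_i>\mu_j}\frac{\log(1-\Pi_i)}{\log(1-\mu_j/q_i)} .
$$

The constants do not depend on $\delta$. We also show that, conditional on this mistake, the probability that the store never made a single sale at any better price tends to one as $\delta\to1$.

More can be said when every margin exceeds $\mu_j$, which is automatic with two prices or with equal margins. We then determine, up to an ambiguity in rounding, how many customers are offered each better price before it is dropped. This gives the leading constant in the probability of error.

Incomplete learning at a fixed discount factor has been studied in many models, notably by McLennan [12], Easley and Kiefer [6], Aghion et al. [1], Banks and Sundaram [4], Brezzi and Lai [5], and Kaji, Kandori and Yamamoto [10]. Patient agents with independent beliefs can be analyzed through the index of Gittins [9], as in Kelly [11] and Russo [15]. For correlated priors, in a class wider than ours, Fudenberg and He [8] have recently shown that the normalized loss of an optimal strategy tends to zero uniformly in the true parameter. Estimates of the probability of error for myopic and greedy rules appear in [3, 16]. To our knowledge, the order of this probability for optimal strategies at a given true parameter has not been found, even for two prices and a uniform prior.

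The closest quantitative work is that of Fan and Glynn [7]; see also [13]. They study algorithms whose undiscounted regret is asymptotically minimal. They bound from below the chance that an inferior arm takes a fixed fraction of the first $T$ plays, and they show that the bound is attained by the KL-UCB algorithm. For Bernoulli arms with equal payoffs their rate is $T^{-\kappa+o(1)}$. The exponent is thus theirs in that setting, and they too trace the error to early bad luck on the better arms. Their theorems do not apply to discounted optimal strategies, which stop experimenting. Nor do estimates on their scale detect the logarithmic factor, the constant, or the total absence of sales.

Section 2 sets out the model and gives a heuristic account of the answer. Section 3 contains the theorems and proofs. Section 4 discusses their meaning and their limits.

## 2. The Model

One customer arrives in each period. The store quotes one of $K\ge2$ prices and sees whether the customer buys. Following [14], we call the prices *arms* and a sale a *success*. A play of arm $k$ pays $q_k$ with probability $\Pi_k\in(0,1)$ and otherwise pays nothing. Units are chosen so that $0<q_k\le1$. We assume that the numbers $\mu_k=q_k\Pi_k$ are distinct.

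The player knows the $q_k$ but not the $\Pi_k$. His prior density $g$ satisfies

$$
g\in C^2([0,1]^K),\qquad g>0\ \text{ on }[0,1]^K. \tag{1}
$$

He maximizes expected profit discounted by $\delta\in(0,1)$, and may break ties in any way. He *settles* on arm $j$ if he plays the other arms only finitely often. Call this event $F_j$. We write

$$
\varepsilon=1-\delta,\qquad L=\log(e/\varepsilon).
$$

A rough calculation suggests the result. Suppose that $\mu_j$ is known and that the only other arm, $i$, has a uniform prior. Arm $i$ is the better one if its success probability exceeds $p=\mu_j/q_i$. After $n$ straight failures, the expected positive part of this excess is $(1-p)^{n+2}/(n+2)$. Another trial costs about $q_ip$. If the arm is in fact slightly better than $j$, the trial succeeds with probability about $p$, and one success keeps the arm in use long enough for its merit to show. Trials should therefore continue until $(1-p)^{n+2}\approx\varepsilon n$. The true probability of so many failures is $(1-\Pi_i)^n=(1-p)^{n\kappa}$, which is of order $(\varepsilon L)^\kappa$.

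A proof must overcome two difficulties. First, many other records also lead the player to drop a good arm, and these must be shown to be collectively less likely. Second, no arm is known, and under a correlated prior a failing arm might be played for what it reveals about the others. No index theorem is available to exclude this. We shall exclude it by showing that the trial in question can be postponed at almost no cost.

## 3. Analysis of the Model

### A. Preliminaries

Give each arm an infinite *tape* of independent outcomes, which is read in order as the arm is played. The tapes are independent of each other and of the player's randomization. Probability under the true parameter is denoted by $P$. For a generic parameter $\pi$ we write $P_\pi$ and put $m_k=q_k\pi_k$ and $m^*=\max_km_k$.

Fix an arm $j$ which is not the best, and let $B=\{i:\mu_i>\mu_j\}$. For $i\in B$ define

$$
p_i=\frac{\mu_j}{q_i},\qquad a_i=-\log(1-p_i),\qquad \kappa_i=\frac{\log(1-\Pi_i)}{\log(1-p_i)}>1,
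$$

so that $\kappa=\sum_{i\in B}\kappa_i$. Let $\Pi^\circ$ be $\Pi$ with its coordinates in $B$ replaced by zero, and let $e_i$ be the $i$th unit vector. Put

$$
\Lambda_i=\frac{g(\Pi^\circ+p_ie_i)}{g(\Pi^\circ)},\qquad
x_i=\frac1{a_i}\log\frac{a_i\Lambda_i}{\varepsilon L}-2. \tag{2}
$$

For fixed real $\theta$ and small $\varepsilon$, let $Z(\theta)$ be the event that the tape of every $i\in B$ begins with $\lceil x_i+\theta\rceil$ failures. Its probability is

$$
Q(\theta)=\prod_{i\in B}(1-\Pi_i)^{\lceil x_i+\theta\rceil}. \tag{3}
$$

The $i$th factor is of exact order $(\varepsilon L)^{\kappa_i}$.

The letters $c,C$ denote positive constants. They may depend on $q,\Pi,g$ and on auxiliary parameters that have been fixed, but not on $\delta$, the strategy, or the history. Asymptotic statements refer to $\varepsilon\to0$ and are uniform in the same sense. A quantity is *negligible* if it is $O(L^{-a})$ for every $a$. We write $\omega$ for any such quantity. The inequalities of Chernoff, Hoeffding and Azuma are used in their usual forms.

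Suppose arm $k$ has the *record* $(s_k,t_k)$, meaning $s_k$ successes in $t_k$ trials. Let $\operatorname{bin}(s;t,u)=\binom tsu^s(1-u)^{t-s}$. The posterior density is proportional to $g(\pi)\prod_kf_k(\pi_k)$, where $f_k(u)=(t_k+1)\operatorname{bin}(s_k;t_k,u)$ is a beta density. By (1), the posterior density lies between $c\prod f_k$ and $C\prod f_k$.

For $t\ge1$ we have $\operatorname{bin}(s;t,u)=\operatorname{bin}(s;t,s/t)e^{-t\,\mathrm{KL}(s/t,u)}$, where KL is the Bernoulli relative entropy. The modal probability $\operatorname{bin}(s;t,s/t)$ is at least $c/\sqrt{t+1}$, and $2(x-u)^2\le \mathrm{KL}(x,u)\le (x-u)^2/(u(1-u))$. Hence the beta density $f$ of a record $(s,t)$ satisfies

$$
c\sqrt{t+1}\,\exp\Big(-\frac{(s-tu)^2}{tu(1-u)}\Big)\le f(u)\le(t+1)\exp\Big(-\frac{2(s-tu)^2}{t}\Big). \tag{4}
$$

For $t=0$ we have $f=1$.

If $c\le\psi\le C$ and $\psi$ has Lipschitz constant at most $C$, then, uniformly in $p\in[0,1)$,

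$$
\frac{\int_p^1(u-p)(1-u)^n\psi(u)\,du}{\int_0^1(1-u)^n\psi(u)\,du}
=\big(1+O(1/n)\big)\frac{(1-p)^{n+2}\,\psi(p)}{n\,\psi(0)}. \tag{5}
$$

Indeed, the ratio is $(1-p)^{n+2}/(n+2)$ when $\psi=1$, and the two normalized weights have means within $2/n$ of their left endpoints.

Fix $D\ge1$ and let $\ell(t)=\log\log(t+16)$. A record $(s,t)$ of arm $k$ is *typical* if $|s-t\Pi_k|\le D\sqrt{t\,\ell(t)}$. A history is *adverse* if no arm in $B$ has had a success and every arm outside $B$ has a typical record. Let $H_D$ be the event that all initial segments of all tapes outside $B$ are typical. By the law of the iterated logarithm, $P(H_D)\to1$ as $D\to\infty$.

### B. The Dynamic Program

A play of arm $k$ has *regret* $m^*-m_k\ge0$. Let $r(\pi,\sigma)\le1/\varepsilon$ be the expected discounted regret of strategy $\sigma$ at $\pi$. For a belief $\nu$, let $R(\nu)$ be the minimum of $\int r(\pi,\sigma)\,d\nu$. Let $R_k(\nu)$ be the minimum over strategies which begin with arm $k$. Arm $k$ is *optimal at* $\nu$ if $R_k(\nu)=R(\nu)$. An optimal strategy almost surely uses only arms which are optimal at the current posterior.

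The first lemma is the continuity argument of [14], in the form we need.

**Lemma 1.** *(a) $R$ and $R_k$ are jointly continuous in $\delta\in[0,1)$ and $\nu$, for the weak topology.*

*(b) If $\pi_k$ is constant under $\nu$ and arm $k$ is optimal at $\nu$, then playing $k$ forever is optimal at $\nu$.*

*(c) Almost surely, an optimal strategy settles on some arm, the posteriors converge weakly, and playing that arm forever is optimal at their limit $\nu_\infty$.*

*Proof.* With horizon $h$, each value is a minimum of finitely many integrals of continuous functions. Truncation at $h$ changes the value by at most $\delta^h/(1-\delta)$. This gives (a).

In (b), playing $k$ leaves the belief unchanged, so $R(\nu)=\int(m^*-m_k)\,d\nu+\delta R(\nu)$.

For (c), the strong law shows that $f_k$ converges to the point mass at $\Pi_k$ if $k$ is played infinitely often. Otherwise $f_k$ is eventually constant. Thus $\nu_\infty$ exists. By (a) and (b), it is optimal at $\nu_\infty$ to play forever any arm which was played infinitely often. Since the $\mu_k$ are distinct, there is only one such arm. ∎

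We also need a strategy to fall back on. For rewards in $[0,1]$, the rule UCB1 plays an arm with regret $\Delta_k>0$ at most $8\Delta_k^{-2}\log t+5$ times, in expectation, during the first $t$ periods [2, Theorem 1 and its proof]. Average over a geometric horizon with mean $1/\varepsilon$ and use Jensen's inequality. The discounted regret is then at most $\sum_k\min(CL/\Delta_k,\ \Delta_k/\varepsilon)$. This is at most

$$
W(\pi)=\frac{C_0L}{\Delta(\pi)+\sqrt\varepsilon},
$$

where $\Delta(\pi)$ is the gap between the two largest $m_k$. We take the constant $C_0$ large enough that $W\ge1$. To *fall back* is to start UCB1 afresh and follow it forever.

**Lemma 2.** *Let $\nu$ be the posterior after an adverse history. Then $\int W\,d\nu\le CL^2$. If arm $i\in B$ has had $n$ trials, then for $v\in[0,1]$,*

$$
\int_{\pi_i\ge v}W\,d\nu\le CL^2(n+1)(1-v)^n .
$$

*Proof.* We may replace $\nu$ by the product of the $f_k$. For the first claim it suffices to show that $\Delta\le w$ has probability at most $Cw$ for small $w$.

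Choose $d>0$ so that the distinct values among the centers $q_k\Pi_k^\circ$ are more than $3d$ apart. By (4), the density of $m_k$ is at most $C$ outside the $d$-neighborhood of its center.

Suppose that $k,l$ are not both in $B$ and that $|m_k-m_l|\le w\le d$. One of the two variables must then lie outside its own neighborhood. Conditioning on the other shows that this event has probability at most $Cw$.

Suppose instead that $k,l\in B$ are the two best arms. Then $m_j\le m_k$. Given the other coordinates, this has probability at most $C\pi_k$, because the density of $m_j$ is bounded near zero. Since $\pi_kf_k(\pi_k)\le1$, integration over $|m_k-m_l|\le w$ again gives at most $Cw$.

For the second claim, use $f_i\le(n+1)(1-v)^n$ on $[v,1]$, and apply the first claim with the record of arm $i$ erased. ∎

### C. The Main Results

**Theorem I.** *Assume (1), let $\Pi\in(0,1)^K$ have distinct $\mu_k$, and let $j$ be any arm but the best. There are constants $c,C>0$ such that, for every $\delta\in(0,1)$ and every optimal strategy,*

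$$
c\,(\varepsilon L)^\kappa\le P(F_j)\le C\,(\varepsilon L)^\kappa .
$$

*Moreover, as $\delta\to1$, the conditional probability given $F_j$ that no arm in $B$ ever yields a success tends to one.*

The proof takes four lemmas. Lemmas 3 and 4 describe the records on which an arm can be dropped. Lemmas 5 and 6 show that a failing arm must be dropped on time.

On $F_j$, let $(s,t)$ be the final record of an arm $i\ne j$. Under $\nu_\infty$, the variable $u=\pi_i$ has density proportional to $\psi(u)u^s(1-u)^{t-s}$. Here $\psi(u)$ is obtained from $g$ by setting $\pi_i=u$ and $\pi_j=\Pi_j$, and averaging the other coordinates against their final $f_k$. Thus $\min g\le\psi\le\max g$, and $\psi$ is uniformly Lipschitz.

**Lemma 3.** *Let $i\neq j$ be any arm with $p=\mu_j/q_i<1$. Fix $d,C_1,s_0>0$. For small $\varepsilon$, the following hold almost surely on $F_j$.*

*(a) $t\ge cL$ and $s\le(p+d)t$.*

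*(b) If $t\le C_1L$, then $\operatorname{bin}(s;t,p)\le C\varepsilon L^8$. If also $s\le s_0$, then $\operatorname{bin}(s;t,p)\le C\varepsilon L$.*

*(c) If $i\in B$, $s=0$ and $t\le x_i$, then $e^{a_i(x_i-t)}\le(1+o(1))\,\Lambda_i\,\psi(0)/\psi(p)$.*

*Proof.* By Lemma 1, no strategy improves on playing $j$ forever at $\nu_\infty$. We measure gains over that strategy in units of $q_i$, so that a play of $i$ gains $u-p$. Put

$$
I=\varepsilon^{-1}\int_{u\ge p+2L^{-2}}(u-p)\,d\nu_\infty .
$$

Restricting the integral to $[p+1/L,\ p+2/L]$ gives

$$
I\ge c\,\varepsilon^{-1}L^{-2}(t+1)\operatorname{bin}(s;t,p)\,e^{-Ct/L}. \tag{6}
$$

Consider the following test. Play $i$ for $\lceil L^6\rceil$ periods. Keep it forever if its success frequency is at least $p+L^{-2}$, and otherwise return to $j$. The test keeps $i$ with probability at most $\varepsilon^2$ if $u\le p$, and with probability at least $1-\varepsilon^2$ if $u\ge p+2L^{-2}$. Its expected gain is at least $(1-o(1))I-CL^6$. Hence $I\le CL^6$, and (6) gives

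$$
\operatorname{bin}(s;t,p)\le C\varepsilon L^8e^{Ct/L}.
$$

This proves the first part of (b). Since the left side is at least $\min(p,1-p)^t$, it also gives $t\ge cL$. The posterior mean of $u$ is within $C/\sqrt t$ of $s/t$ and cannot exceed $p$. This completes (a).

Now let $s\le s_0$, and precede the test by two screens. First play $i$ once, and return to $j$ for good on a failure. Then play $i$ another $\lceil\sqrt L\rceil$ times, and return to $j$ for good unless the success frequency is at least $p/2$.

The first screen costs at most $p$. The second costs $O(L^{-1/2})$ in expectation, since the mean of $u$ is $O(1/L)$. The test is reached with negligible probability, because $u>p/4$ has negligible posterior probability and $u\le p/4$ passes the second screen with negligible probability. On the other hand, every $u\ge p$ passes both screens with probability at least $p-o(1)$. The expected gain is therefore at least $(p-o(1))I-p-o(1)$. Consequently

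$$
I\le1+o(1). \tag{7}
$$

With (6) and $t\ge cL$, this proves the rest of (b).

In (c) we have $cL\le t\le x_i=(1+o(1))L/a_i$. The interval $[p,p+2L^{-2}]$ carries a vanishing fraction of the numerator in (5). So (7) gives

$$
(1-p)^{t+2}\le(1+o(1))\,\frac{\varepsilon L}{a_i}\,\frac{\psi(0)}{\psi(p)} .
$$

Divide by $(1-p)^{x_i+2}=\varepsilon L/(a_i\Lambda_i)$. ∎

**Lemma 4.** *Let $i\in B$. Let $Y_i$ be the event that some initial segment of tape $i$ has a record with $s\ge1$ satisfying (a) and (b) of Lemma 3. For suitable $d,C_1,s_0$, we have $P(Y_i)=o((\varepsilon L)^{\kappa_i})$.*

*Proof.* Write $p=p_i$ and $\Phi(x)=\mathrm{KL}(x,\Pi_i)-\kappa_i\mathrm{KL}(x,p)$. Since $\kappa_i>1$, the function $\Phi$ is concave. Also $\Phi(0)=0$ and $\Phi(p)>0$. We may thus choose $d$ so that $p+d<\Pi_i$ and $\Phi>0$ on $(0,p+d]$. By Hoeffding's inequality, we may choose $C_1$ so that the records with $t>C_1L$ and $s\le(p+d)t$ have total probability $O(\varepsilon^{\kappa_i+1})$.

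There remain $O(L^2)$ records, all with $cL\le t\le C_1L$. Because $1-\Pi_i=(1-p)^{\kappa_i}$,

$$
\rho(s,t):=\frac{\operatorname{bin}(s;t,\Pi_i)}{\operatorname{bin}(s;t,p)^{\kappa_i}}
=\binom ts^{1-\kappa_i}\Big(\frac{\Pi_i}{p^{\kappa_i}}\Big)^s
\le\big(C(s/t)^{\kappa_i-1}\big)^s. \tag{8}
$$

We also have $\rho(s,t)\le C(t+1)^{\kappa_i}e^{-t\Phi(s/t)}$.

If $s\ge\sqrt t$, then $\rho$ is negligible: use (8) when $s/t$ is below a small constant, and the second bound otherwise. If $s_0<s<\sqrt t$, then (8) gives $\rho\le CL^{-s_0(\kappa_i-1)/2}$. Choose the integer $s_0$ so that $s_0(\kappa_i-1)/2>8\kappa_i+2$. Since $\operatorname{bin}(s;t,p)\le C\varepsilon L^8$, the records with $s>s_0$ then contribute $o(\varepsilon^{\kappa_i})$ in total.

For $1\le s\le s_0$, (8) gives $\rho\le CL^{1-\kappa_i}$. For each such $s$, the number $\operatorname{bin}(s;t,p)$ decreases geometrically in $t\ge cL$. It is at most $C\varepsilon L$ on the records in question. These records therefore contribute at most $CL^{1-\kappa_i}(\varepsilon L)^{\kappa_i}$. ∎

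In the next two lemmas we fix $i\in B$ and write $\pi=(u,y)$, where $u=\pi_i$ and $y$ lists the other coordinates. Let $\lambda=\lambda(y)=\max_{k\ne i}m_k$. The regret of any arm $k$ splits as

$$
m^*-m_k=(\lambda-m_k)^++(m_i-\lambda)^+\,\mathbf 1\{k\ne i\}. \tag{9}
$$

Lemma 5 says that a further trial of a failing arm must pay for itself even on the part of the parameter space where the alternatives are good. Changing the order of plays is a familiar device for independent arms. Here we must also replace the information which the postponed trial would have supplied in the meantime.

**Lemma 5.** *Let $\nu$ be the posterior after an adverse history in which arm $i$ has had $n$ trials, where $L/(2a_i)\le n\le2L/a_i$. If arm $i$ is optimal at $\nu$ and $\varepsilon$ is small, then for every $z\ge\mu_j/2$,*

$$
\int_{\lambda\ge z}\lambda\,d\nu\le\varepsilon^{-1}\int_{\lambda\ge z-2L^{-2}}u\,(m_i-\lambda)^+\,d\nu+CL^{-0.03}. \tag{10}
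$$

*Proof.* We use the following scales, rounding up all counts:

$$
b=L^{-0.95},\quad \beta=2b,\quad \xi=L^{-0.25},\quad S=L^{0.6},\quad T=L^{0.9},\quad N=L^{1.5},\quad M=L^7 .
$$

Since $bn\ge cL^{0.05}$, the conditional probability $\nu(u>b/8\mid y)$ is negligible, uniformly in $y$. By Lemma 2, so is $\int_{u>b/8}W\,d\nu$. Also $\int u\,d\nu\le C/L$.

Let $\sigma_0$ and $\sigma_1$ be optimal continuations after a failure and a success on arm $i$. Let $r_0(\pi)$ and $r_1(\pi)$ be their regrets, and put $\bar r=(1-u)r_0+ur_1$. Comparison with UCB1 gives

$$
\int(1-u)r_0\,d\nu\le CL^2,\qquad \int ur_1\,d\nu\le\int uW\,d\nu\le CbL^2 .
$$

For a small constant $c$ we have $\nu(u>1-c)\le\varepsilon$, so also $\int r_0\,d\nu\le CL^2$. Since arm $i$ is optimal,

$$
R(\nu)=\int\big[(\lambda-m_i)^++\delta\bar r\big]d\nu\ \ge\int\big[(\lambda-m_i)^++\bar r\big]d\nu-\omega. \tag{11}
$$

Write $\bar r=(1-\beta)h+\beta\tilde h$, where

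$$
\begin{aligned}
h&=r_0,&\tilde h&=(1-u/\beta)\,r_0+(u/\beta)\,r_1&&\text{if }u\le b,\\
h&=(1-u)r_0,&\tilde h&=(1-u)\,r_0+(u/\beta)\,r_1&&\text{if }u>b .
\end{aligned}
$$

Then $\tilde h\ge0$ and $\int\tilde h\,d\nu\le CL^2$. We shall construct a strategy $\tau$ whose regret is close to $h$ and a strategy $\tilde\tau$ whose regret is close to $\tilde h$. The second will be used only with probability $\beta$, so it can afford a larger error.

Both strategies run $\sigma_0$ or $\sigma_1$ as a subroutine, and neither reports its extra plays to the subroutine. We imagine the subroutine's run continued forever even if it is interrupted. Events concerning it refer to this complete run. Since regrets are nonnegative, delaying or cancelling plays can only reduce their discounted regret.

*Step 1: postponing the trial.* Let $E$ be the event that, in the first $M$ steps of $\sigma_0$, the arms other than $i$ yield total profit at least $M(z-L^{-2})$. The strategy $\tau$ follows $\sigma_0$ with two changes.

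- If $E$ fails, then after step $M$ it inserts one play of $i$. If that play succeeds, it inserts $L^{0.97}$ more, and it falls back if their success frequency is at least $b/2$.
- It falls back as soon as the numbers $s$ of successes and $n'$ of failures of arm $i$ in the run of $\sigma_0$ satisfy $s>b(n+n')/2$.

If $u\le b/8$, each rule causes a fallback with negligible probability. For the first rule this is Chernoff's bound. For the second, $\exp(s-bn'/2)$ is a supermartingale, so the probability is at most $e^{-bn/2}$. As $\int_{u>b/8}W\,d\nu$ is negligible, the total regret after a fallback is negligible.

The inserted plays cost at most $(\lambda-m_i)^+P_\pi(E^c)+CuL^{0.97}$. The last term integrates to $O(L^{-0.03})$.

It remains to count the plays ordered by $\sigma_0$ before any fallback. For $u\le b$ they cost at most $r_0=h$. For $u>b$, draw the outcome $X$ of the postponed trial in advance, independently of the run. The event $X=0$ contributes at most $(1-u)r_0=h$. On $X=1$ we treat the two terms of (9) separately.

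For the first term, fix $y$ and a history of $\sigma_0$ with $s\le b(n+n')/2$, after which arm $k$ is played. As a function of $u$, the joint weight of parameter and history is proportional to $u^s(1-u)^{n+n'}g(u,y)$. The beta law with this kernel, omitting $g$, puts above $b$ the mass

$$
\Pr\{\operatorname{Bin}(s+n+n'+1,b)\le s\}\le e^{-bn/8}.
$$

Furthermore, $(\lambda-m_k)^+$ is nonincreasing in $u$. The contribution from $u>b$ is therefore at most $\omega$ times that from $u\le b$. Summing over histories and integrating over $y$ gives at most $\omega\int r_0\,d\nu$, which is negligible.

The second term contributes at most $\varepsilon^{-1}u(m_i-\lambda)^+P_\pi(E)$ on $E\cap\{X=1\}$. On $E^c\cap\{X=1\}$ it contributes at most $M+\omega r_0$, because for $u>b$ the inserted plays fail to cause a fallback with only negligible probability. The integral of $M+\omega r_0$ over $u>b$ is negligible. Altogether,

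$$
\int r(\pi,\tau)\,d\nu\le\int\big[h+(\lambda-m_i)^+P_\pi(E^c)+\varepsilon^{-1}u(m_i-\lambda)^+P_\pi(E)\big]d\nu+CL^{-0.03}. \tag{12}
$$

*Step 2: running a strategy on simulated outcomes.* Let $v\le b$ and $\sigma\in\{\sigma_0,\sigma_1\}$. Define the *simulation* $V(v,\sigma)$ as follows. It is preceded by $T$ plays of arm $i$, whose cost will be counted in Step 3.

- When $\sigma$ calls for an arm other than $i$, play it and report the outcome.
- When $\sigma$ calls for $i$, report an independent artificial outcome with success probability $v$. On the first $N$ such calls, also play arm $i$. On later calls, *skip*: with probability $\delta$ pass at once to the next step of $\sigma$, and with probability $\varepsilon$ fall back.
- Fall back as soon as the real plays of $i$, including the preliminary ones, have produced more than $S$ successes.
- If the arms other than $i$ yield less than $M\xi/4$ in the first $M$ steps, hold an *audit*. Play each of them $L^2$ times. Fall back if all their average profits are below $\xi/4$, and otherwise resume.

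The run of $\sigma$ has the law it would have at the parameter $(v,y)$, and it is independent of the real outcomes of arm $i$. Write $r'=r((v,y),\sigma)$. A skip replaces one factor of discounting by a survival probability $\delta$, so step $t$ of $\sigma$ still has weight at most $\delta^t$. We claim that the regret of $V(v,\sigma)$ at $\pi=(u,y)$ is at most

$$
(1+L^{-4})\,r'+bN+\omega W\qquad\text{if }u\le b\text{ and }\lambda\ge\xi/2, \tag{13}
$$

and that in all cases it is at most

$$
r'+CMW+\omega\,r(\pi,\sigma)\,\mathbf 1\{u>\xi/8\}. \tag{14}
$$

Consider (13). A play of another arm has the same regret at $(u,y)$ as at $(v,y)$. A real play of $i$ costs at most $b$ more. A skip costs at most $\varepsilon W\le C_0L\sqrt\varepsilon$, which is less than the regret $\lambda-q_iv$ charged to that step in $r'$.

Since $S/(b(T+N))\to\infty$, the chance of more than $S$ real successes is negligible. The chance that an audit causes a fallback is at most $\varepsilon^2$. By Azuma's inequality, outside an event of probability $\varepsilon^2$, an audit is held only if the first $M$ steps incur regret at least $M\xi/8$ at $(v,y)$. By Markov's inequality, its expected cost is thus at most $CL^2(\varepsilon^2+r'/(M\xi))$. This proves (13).

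Consider (14). If $\lambda\le\xi/8$, the simulation falls back no later than the audit, except with probability $O(\varepsilon^2)$. The regret is then at most $CMW$. Suppose $\lambda>\xi/8$. Real plays of $i$, the audit and any fallback together cost at most $CMW$. For plays of other arms, the first term of (9) contributes at most $r'$. The second term vanishes unless $u>\xi/8$, which we now assume.

Take a history of $\sigma$ containing $t\le N$ calls for $i$. Since $v\le u$, its probability at $(v,y)$, multiplied by $(1-u)^t$, is at most its probability at $(u,y)$. The chance that the $T+t$ real plays have produced at most $S$ successes is at most

$$
(T+N)^S(1-u)^{T+t-S}\le\omega\,(1-u)^t ,
$$

because $T\xi$ is of order $L^{0.65}$ while $S\log L$ is of order $L^{0.6}\log L$. Such histories therefore contribute at most $\omega\,r(\pi,\sigma)$. After $N$ calls the same chance is at most $e^{-N\xi/8}\le\varepsilon^2$, so the remaining histories contribute at most $\varepsilon$. This proves (14).

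*Step 3: the strategy $\tilde\tau$.* Play every arm $T$ times. Let $\hat y$ list the success frequencies of the arms other than $i$. Let $\phi(\cdot\mid y)$ be the density on $[0,b]$ proportional to $(1-v)^ng(v,y)$. Then proceed in one of two ways.

- If $\lambda(\hat y)\le\xi$, play $i$ another $L$ times, and let $\hat u$ be the success frequency in these plays. Start $\sigma_1$ with probability $\min(1,\hat u/\beta)$, and otherwise start $\sigma_0$.
- If $\lambda(\hat y)>\xi$, draw $v$ from $\phi(\cdot\mid\hat y)$. Run $V(v,\sigma_1)$ with probability $v/\beta$, and otherwise run $V(v,\sigma_0)$.

Let $\chi(y)$ be the probability of the second branch. By Hoeffding's inequality, $\chi$ is negligible when $\lambda<\xi/2$, and $1-\chi$ is negligible when $\lambda>2\xi$.

In the first branch, the probability of choosing $\sigma_1$ lies between $u$ and $u/\beta$. When $u\le b$, it is at least $u/\beta-\omega$ by Chernoff's bound. Each extra play of $i$ costs at most $\lambda$. This branch therefore contributes at most

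$$
\int(1-\chi)\tilde h\,d\nu+CL\xi .
$$

For the second branch, note that the mixed second derivatives of $\log g$ are bounded. Hence

$$
\phi(v\mid\hat y)\le(1+Cb|\hat y-y|)\,\phi(v\mid y).
$$

Now $\phi(\cdot\mid y)$ is the density of $u$ under $\nu$ given $y$ and $u\le b$. So, given $\hat y$, the average of $r'$ over the choice of $v$ and $\sigma$ is

$$
\int_0^b\tilde h(v,y)\,\phi(v\mid\hat y)\,dv\le(1+Cb|\hat y-y|+\omega)\,\mathbb E_\nu[\tilde h\mid y].
$$

The mean of $|\hat y-y|$ is at most $C/\sqrt T$. By (13), the region $u\le b$, $\lambda\ge\xi/2$ contributes at most

$$
\int\chi\tilde h\,d\nu+CL^2\big(b/\sqrt T+L^{-4}\big)+bN+\omega .
$$

Elsewhere we use (14). Its first two terms contribute negligibly on $\lambda<\xi/2$, where $\chi$ is negligible. They do so on $u>b$ as well, since $\nu(u>b\mid y)$ and $\int_{u>b}W\,d\nu$ are negligible. Its last term contributes negligibly because $\int_{u>\xi/8}(r_0+r_1)\,d\nu\le CL^2$.

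Adding the cost of the preliminary plays, which is at most $KT$, we obtain

$$
\int r(\pi,\tilde\tau)\,d\nu\le\int\tilde h\,d\nu+CL^{0.9}. \tag{15}
$$

*Step 4: comparison.* Use $\tau$ with probability $1-\beta$ and $\tilde\tau$ with probability $\beta$. The resulting regret is at least $R(\nu)$. Since $\beta L^{0.9}=2L^{-0.05}$, inequalities (11), (12) and (15) give

$$
\int(\lambda-m_i)^+P_\pi(E)\,d\nu\le\varepsilon^{-1}\int u(m_i-\lambda)^+P_\pi(E)\,d\nu+CL^{-0.03}. \tag{16}
$$

If $\lambda<z-2L^{-2}$, Azuma's inequality gives $P_\pi(E)\le\varepsilon^2$.

Suppose that $\lambda\ge z$ and $u\le b$, and let $k_t$ be the arm ordered by $\sigma_0$ at step $t$. Outside an event of probability $\varepsilon^2$, failure of $E$ implies

$$
\sum_{t<M}\big(\lambda-m_{k_t}\mathbf 1\{k_t\ne i\}\big)\ge ML^{-2}/2 .
$$

Each summand is at most twice the regret of that step, since $m_i\le\lambda/2$. Thus $P_\pi(E^c)\le\varepsilon^2+CL^2r_0/M$, which integrates to $O(L^{-3})$. These two bounds and $(\lambda-m_i)^+\ge\lambda-u$ turn (16) into (10). ∎

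**Lemma 6.** *There is a constant $A>0$, independent of $D$, with the following property. For small $\varepsilon$, arm $i\in B$ is not optimal after any adverse history in which it has had exactly $\lceil x_i+A\rceil$ trials. If $q_k>\mu_j$ for all $k$, every $A>0$ has this property.*

*Proof.* Let $n=\lceil x_i+A\rceil$ and suppose that arm $i$ is optimal. For $\lambda\ge\mu_j/2$, put $p=\lambda/q_i$ and

$$
G(y)=(\varepsilon\lambda)^{-1}\,\mathbb E_\nu[u(m_i-\lambda)^+\mid y].
$$

This is zero if $p\ge1$. Otherwise we apply (5). The extra factor $u$ in the numerator may be replaced by $p(1+O(1/n))$, for the reason given after (5). By (2) we get

$$
G(y)\le(1+o(1))\,e^{-a_iA}\Big(\frac{1-p}{1-p_i}\Big)^{n+2}\frac{g(p,y)}{\Lambda_i\,g(0,y)} . \tag{17}
$$

Let $z_0=\mu_j+O(1/L)$. Among $\lceil\sqrt L\rceil$ adjacent intervals $[z-2L^{-2},z)$ just below $z_0$, one contains $\lambda$ with $\nu$-probability at most $L^{-1/2}$. By (17), $G$ is bounded there. So Lemma 5 supplies $z\le z_0$, with $z_0-z=o(1/L)$, such that

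$$
\int_{\lambda\ge z}\lambda\,(1-G)\,d\nu\le CL^{-0.03}. \tag{18}
$$

We choose $z_0$ so as to contradict (18). Put $w=\sqrt{\log L}$.

*Case 1: $t_j\le L^2w$.* Take $z_0=\mu_j+A'/L$, with the constant $A'$ so large that (17) gives $G\le1/2$ on $\lambda\ge z$. Integrate the lower bound (4) for $f_j$ over an interval of length $c/\sqrt{t_j+1}$ beginning at $z_0/q_j$. Since the record is typical, the exponent is $O(\ell(t_j)+t_j/L^2)=O(w)$. Hence

$$
\nu(\lambda\ge z_0)\ge e^{-Cw}=L^{-o(1)},
$$

which contradicts (18).

*Case 2: $t_j>L^2w$.* Now $\int(\pi_j-\Pi_j)^2d\nu\le C\ell(t_j)/t_j=o(L^{-2})$. We may therefore take $z_0=\mu_j-o(1/L)$ with $\nu(\lambda\ge z_0)\to1$. On $\lambda\ge z$, (17) gives

$$
G(y)\le(1+o(1))\,e^{-a_iA}\,\frac{g(p,y)}{\Lambda_i\,g(0,y)} . \tag{19}
$$

The fraction is at most $(\max g/\min g)^2$. For large $A$ this contradicts (18), and the first assertion follows.

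Finally let $A>0$ be arbitrary and suppose all $q_k>\mu_j$. Case 1 is unchanged. If some $k\ne i$ has $t_k\le w$, then $\pi_k$ lies in a fixed closed subinterval of $(\mu_j/q_k,1)$ with probability at least $e^{-Cw}$. The choice of $z_0$ in Case 1 again gives a contradiction.

In the remaining situation Case 2 applies and all $t_k>w$. Then $y$ converges in $\nu$-probability to the corresponding coordinates of $\Pi^\circ$. So $\lambda\to\mu_j$, and the bounded fraction in (19) tends to one, both in probability. The left side of (18) is then at least $\mu_j(1-e^{-a_iA})-o(1)$, a contradiction. ∎

*Proof of Theorem I.* We first treat small $\varepsilon$.

Take $A$ from Lemma 6. On $Z(A)\cap H_D$, no arm $i\in B$ is played more than $\lceil x_i+A\rceil$ times, since the first excess play would follow an adverse history. The player therefore settles on an arm $k\notin B$. Suppose $k\ne j$, so that $\mu_k<\mu_j$. Apply Lemma 3(a) with $k$ as the arm settled on and $j$ as the arm dropped. The final record of $j$ then has $t_j\ge cL$ and $s_j/t_j\le\mu_k/q_j+d$, where we may take $\mu_k/q_j+d<\Pi_j$. For small $\varepsilon$ such a record is not typical. Hence $k=j$, and by independence of the tapes,

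$$
P(F_j)\ge P(H_D)\,Q(A). \tag{20}
$$

Fixing $D$ with $P(H_D)>0$ gives the lower bound.

By Lemma 3(c), there is a constant $A_1$, independent of $D$, such that on $F_j$ an arm $i\in B$ with no successes has had at least $x_i-A_1$ trials. Thus on $F_j$, for every $i\in B$, either $Y_i$ occurs or tape $i$ begins with $\lceil x_i-A_1\rceil$ failures. Let $F_j^\circ$ be the part of $F_j$ on which no arm in $B$ ever succeeds. By Lemma 4 and independence of the tapes,

$$
F_j^\circ\subset Z(-A_1),\qquad P(F_j\setminus F_j^\circ)=o\big((\varepsilon L)^\kappa\big). \tag{21}
$$

This gives the upper bound. Together with (20) it also gives the conditional statement.

It remains to treat $\delta\le\delta_0$ for a fixed $\delta_0<1$. Here $\varepsilon L$ is bounded above and away from zero, so we need only a uniform positive lower bound on $P(F_j)$.

We claim that for some $n$, and all $\delta\le\delta_0$, an arm $i\ne j$ with record $(0,n)$ is never optimal while the record of $j$ is typical. Otherwise, pass to a convergent subsequence of discount factors and posteriors as $n\to\infty$. In the limit $\pi_i=0$ surely, while the mean of $m_j$ is positive because $(s_j+1)/(t_j+2)\ge c$ for typical records. By Lemma 1, playing $i$ forever would be optimal, although it earns nothing. This proves the claim.

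So $F_j$ occurs whenever all initial segments of tape $j$ are typical and every other tape begins with $n$ failures. This event has a positive probability which does not depend on $\delta$. ∎

One may ask whether the two constants in Theorem I can be brought together. The number of trials is an integer, so the answer involves rounding.

**Theorem II.** *Under the hypotheses of Theorem I, suppose also that $q_k>\mu_j$ for every $k$. Let $x_i$ be given by (2). For every $\eta>0$, as $\delta\to1$ and uniformly over optimal strategies,*

$$
(1-o(1))\prod_{i\in B}(1-\Pi_i)^{\lceil x_i+\eta\rceil}\ \le\ P(F_j)\ \le\ (1+o(1))\prod_{i\in B}(1-\Pi_i)^{\lceil x_i-\eta\rceil}.
$$

*Given $F_j$, with probability tending to one, each $i\in B$ is played at least $\lceil x_i-\eta\rceil$ and at most $\lceil x_i+\eta\rceil$ times, always without success.*

*In particular, $P(F_j)\sim\prod_{i\in B}(1-\Pi_i)^{\lceil x_i\rceil}$ along any sequence $\delta\to1$ on which the $x_i$ stay bounded away from the integers.*

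*Proof.* By Lemma 6, (20) now holds with $A=\eta$. Letting $\varepsilon\to0$ and then $D\to\infty$ gives the lower bound.

On $F_j^\circ\cap H_D$ every history is adverse. By Lemma 6, arm $i\in B$ has at most $\lceil x_i+\eta\rceil$ trials. By Lemma 3(a), every arm $k\ne j$ has at least $cL$ trials, so its final density $f_k$ concentrates at $\Pi_k^\circ$. The function $\psi$ attached to arm $i$ therefore converges uniformly to $u\mapsto g(\Pi^\circ+ue_i)$, and $\psi(p_i)/\psi(0)\to\Lambda_i$. By Lemma 3(c), arm $i$ has at least $\lceil x_i-\eta\rceil$ trials when $\varepsilon$ is small. In particular $F_j^\circ\cap H_D\subset Z(-\eta)$.

By (21), the rest of $F_j$ has probability at most

$$
(1-P(H_D))\,Q(-A_1)+o\big((\varepsilon L)^\kappa\big).
$$

Divide by $(\varepsilon L)^\kappa$, let $\varepsilon\to0$, and then let $D\to\infty$. This gives the upper bound and the conditional statement. ∎

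## 4. Conclusion

Consider many stores which face the same demand and experiment independently. Theorem I gives the order of the expected fraction that end up at each inferior price. The exponent grows strictly as the profitability of the price falls, so among patient stores nearly all mistakes are at the second most profitable price. The exponent always exceeds one, so the fraction of mistaken stores is of smaller order than $1-\delta$. Within the class (1), the prior affects only the constants, however strongly it links different prices.

For an illustration take two arms with $q_1=q_2=1$, a uniform prior, and $\Pi=(1/2,3/4)$. Then $\kappa=2$. By Theorem II, the ratio of $P(F_1)$ to $(\varepsilon L/\log2)^2$ has lower limit $4$ and upper limit $16$. The rounding in that theorem therefore cannot be removed.

Assumption (1) is stronger than the one stated in [14], which asks for continuity and for positivity in the interior. Some further condition is needed even to ensure that $P(F_j)>0$. Fix $\delta$, let $q_1=q_2=1$, and take

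$$
g(\pi_1,\pi_2)\ \propto\ (\pi_2-\pi_1)^++\varepsilon\pi_2^3/2 .
$$

Hold $\pi_2=u$ fixed and integrate over $\pi_1$ against this kernel. One play of arm 1 has regret at least $u^3/3$, while playing arm 2 forever has regret at most $u^3/4$. Observations on arm 2 only reweight $u$. So arm 1 is never played, whatever the truth, although $g$ is continuous and positive in the open square. We do not know how far the smoothness in (1) can be relaxed.

The results have other limits. The constants are not uniform as expected profits approach a tie, and the set of prices is finite. True demand may slope downward, but the store may not be certain that it does. A store which was certain could not conclude, from a run of refusals at a low price, that demand there is lower than at a higher price. Its mistakes may then arise in a different way, and their probability remains to be found.
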